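# Learning from Instance-level Relationships by Exchanging Pointers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yip showed that a concept over n objects can be learnt, up to complement, from any n − 1 informative must-links and cannot-links in linear time and space. His proof analyzes five kinds of updates to a graph of merged vertices. A shorter, standard proof recognizes the received pairs as a spanning tree and searches that tree. We give a proof that needs neither merged vertices nor a search. Each object keeps one pointer and one sign, each received relationship exchanges two of these entries, and the answer is read off by following the pointers once. A single short induction gives the number of calls and the correctness of the algorithm, and the time and space bounds are then immediate. We also derive Yip's companion theorem on active learning, including the cost of choosing the queries.

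## 1 Introduction

This article concerns the problem of learning a concept when the learner is told only whether pairs of objects lie on the same side of it. Yip [11] studied this problem with applications to bioinformatics in mind, since comparing two genes can be far cheaper than testing either one. His main result is a generic learning method with a linear number of oracle calls, linear time and linear space. It appears as Theorem 1 of [11], with a version for active learners as Theorem 2. We prove both in full and keep their numbers.

We begin with the definitions. Let X = {1, …, n} be the set of objects and let c ⊆ X be the target concept. Put σ(x) = 1 if x ∈ c and σ(x) = −1 otherwise. A *relationship* ((x, y), r) consists of an unordered pair of objects and a sign r ∈ {1, −1}. It is *true* if r = σ(x)σ(y). A true relationship is a *must-link* if r = 1 and a *cannot-link* if r = −1. The *relationship graph* of c has vertex set X, and its edges are the must-links. Since σ(x)² = 1, true relationships have the following properties.

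**Property 1** Reflexivity:
*For every object x, the relationship ((x, x), 1) is true.*

**Property 2** Product rule:
*If ((x, y), r) and ((y, z), r′) are true, then so is ((x, z), rr′).*

The product rule combines the three inference rules of [11]. Information comes from three oracles:

- Active relationship oracle (AR): given two objects, it reports their true relationship.
- Passive relationship oracle (PR): it reports the true relationship of a pair that the learner does not choose.
- Equivalence oracle (ER): given a representation of a set U ⊆ X, it accepts if U is c or X − c. Otherwise it reports a *counter-example*, a relationship that is true for c and false for U.

In [11], the pairs reported by PR and ER are random. Our arguments hold for every outcome.

A relationship is *known* if it has been received or can be derived from the received ones by Properties 1 and 2. Known relationships are therefore true. A call *returns new information* if it is an accepted ER call or if it reports a relationship that was not yet known.

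We use the usual random-access model, with one word per object name, and we do not charge the learner for the work of the oracles. The relationship graph has quadratically many edges, so, as in [11], it is output as a division of X into at most two groups. We describe this division by labels ℓ(x) ∈ {1, −1} such that x and y are must-linked exactly when ℓ(x) = ℓ(y).

## 2 Related work

Yip's proof [11] merges must-linked objects into single vertices and keeps the cannot-links as edges. It distinguishes five cases of updates, proves three lemmas about the resulting graph, and adds two counting equations to obtain the number of calls. It counts each update as constant work, but does not explain how to find the merged vertex that holds a given object. A union–find structure with parity bits can do this, as in Kashyop et al. [6], but its standard analysis [9] introduces an inverse-Ackermann factor.

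The simplest earlier proof that we know is folklore from the theory of signed graphs, which goes back to Harary [5]. Signs multiply along paths, so a new relationship never closes a cycle of received pairs. An acyclic graph with n − 1 edges on n vertices is a spanning tree. One stores this tree in adjacency lists and labels it by breadth-first or depth-first search. Cesa-Bianchi et al. [2], for example, predict the signs of links by multiplying along the paths of a spanning tree.

Our ingredients are also classical. Exchanging two pointers joins two circular lists [7, Section 2.2.4]. Dénes [3] showed that the transpositions on the edges of a tree, multiplied in any order, give a single cycle, and Uchiumi [10] studied the analogue for signed graphs and signed permutations. Lemma 1 below is an algorithmic form of this idea. Keeping relative values within equivalence classes goes back to early work on compilers [1, 4]. Our contribution is to use the signed permutation as the entire state of the learner, which removes the search from the proof. We have not seen Yip's theorem proved in this way. None of the cited results is assumed in our proofs.

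The later sections of [11] treat separate questions, such as VC-dimension and learning several disjoint concepts, which we do not revisit. For the number of AR calls needed with several concepts, see also Liu and Mukherjee [8].

## 3 A general learning method

Each object x remembers just one relationship, namely ((x, p(x)), s(x)). We call p(x) its pointer and s(x) its sign. The algorithm is as follows.

1. For every x, set p(x) ← x and s(x) ← 1.

2. On receiving ((x, y), r), exchange the entries of x and y and multiply both signs by r. That is, assign simultaneously

$$p(x)\leftarrow p(y),\qquad s(x)\leftarrow r\,s(y),\qquad p(y)\leftarrow p(x),\qquad s(y)\leftarrow r\,s(x).$$

3. After n − 1 relationships, set x ← 1 and ℓ(1) ← 1. Repeat n − 1 times: set ℓ(p(x)) ← s(x)ℓ(x), and then x ← p(x).

**Lemma 1** *After t relationships have been received, each of them new, p is a permutation of X with n − t cycles, and every remembered relationship is known.*

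**Proof.** For t = 0 this follows from Property 1. Suppose it holds just before a new relationship ((x, y), r) arrives. If y were on the cycle of x, the product rule applied along the pointers from x to y would show that their relationship was already known. So x and y lie on different cycles, and Step 2 joins these into one:

$$(\,p(x)\ \cdots\ x\,)\,(\,p(y)\ \cdots\ y\,)\quad\longmapsto\quad(\,p(x)\ \cdots\ x\ \ p(y)\ \cdots\ y\,),$$

where p denotes the old pointers. The new entry of x follows by the product rule from ((x, y), r) and the old entry of y, so it is known. The same holds with x and y interchanged, and no other entry changes. □

The main theorem now follows.

**Theorem 1** *Let c be any concept over n objects. Its relationship graph can be learnt in O(n) time and O(n) space from any sequence of n − 1 calls to AR, ER and PR, with arbitrary arguments, provided that each call returns new information.*

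**Proof.** If an ER call accepts, its argument gives the required division of X. Otherwise we receive n − 1 new relationships. By Lemma 1, p is then a single cycle and s(x) = σ(x)σ(p(x)) for every x. Step 3 therefore reaches every object x and gives it the label ℓ(x) = σ(1)σ(x), as required. The algorithm uses three arrays of length n, two loops of length at most n, and four assignments per call. □

**Example 1** Let n = 4 and c = {1, 4}. The table lists the entries of objects 1 to 4 after each call.

| Received | p | s |
|---|---|---|
| nothing yet | 1, 2, 3, 4 | +, +, +, + |
| ((1, 2), −1) | 2, 1, 3, 4 | −, −, +, + |
| ((3, 4), −1) | 2, 1, 4, 3 | −, −, −, − |
| ((2, 3), 1) | 2, 4, 1, 3 | −, −, −, − |

Step 3 visits 1, 2, 4, 3 and assigns the labels +, −, +, −. The two groups are {1, 4} and {2, 3}.

## 4 Active learning

In this section the learner chooses the arguments of its AR and ER calls, and must ensure that each call returns new information. The cycles of p show exactly what remains to be asked.

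**Lemma 2** *Under the hypothesis of Lemma 1, the relationship between two objects is known if and only if they lie on the same cycle of p.*

**Proof.** Within a cycle, apply the product rule along the pointers. Conversely, the proof of Lemma 1 shows that each received pair is put on one cycle and that cycles never split. Lying on the same cycle is reflexive and transitive, so Properties 1 and 2 derive no relationship between different cycles. □

Call a set U ⊆ X *consistent* if every known relationship is true for U. We say that a call is *admissible* if it has one of two forms:

- AR(x, y), where the relationship between x and y is not known.
- ER(U), where U is consistent.

Every admissible call returns new information. For AR this is the definition. For ER, a counter-example is false for U, so it cannot have been known.

The calls in Yip's strategy are all admissible. His AR calls are exactly those above. To describe his ER calls, note that by Lemma 2 each cycle consists of one or two maximal groups of objects known to be must-linked. These groups are his merged vertices. His argument $U^t$ takes one group from every cycle that has two, and nothing from the other cycles. On each cycle it thus agrees with c or with X − c, so it is consistent.

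It remains to produce arguments within the time bound.

For AR, we keep the objects on the cycle of 1 marked. Initially only 1 is marked. When a relationship arrives with exactly one marked object, we go around the cycle of the other object and mark it, before performing Step 2. Each object is marked only once. The call to make is AR(1, u), where u is the smallest unmarked object. Such an object exists until p is a single cycle, and the call is admissible by Lemma 2. Since u never decreases, a single scan of X finds all its values. The total cost is O(n).

For ER, let U be the set of objects that are cannot-linked to the smallest object on their own cycle. This is one of the sets $U^t$. The arrays p and s already represent it, so the learner passes them by reference. They can be expanded into an explicit set in O(n) time: scan X in increasing order and, from each object not yet labeled, label its cycle as in Step 3. Then U consists of the objects labeled −1. The learner needs this expansion at most once, when ER accepts.

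Combining these observations with Theorem 1 gives the following result.

**Theorem 2** *Let c be any concept over n objects. Any sequence of admissible AR and ER calls, and in particular any sequence that follows Yip's strategy, yields the relationship graph of c after at most n − 1 calls, using O(n) time and O(n) space. With the arguments chosen above, these bounds include the cost of choosing them, however the two oracles are interleaved.*

We have used the fact that ER, as defined in [11], takes a *representation* of a set. Some such freedom is necessary: the time bound fails if a consistent argument must be kept as an explicit array of n bits. The following adversary is adapted from [6, Lemma 3].

Let n = 2ʰ, and suppose that only ER is called. In round i = 0, …, h − 2, pair up the cycles, which all have size 2ⁱ. For each pair A, B in turn, return a relationship between A and B that contradicts the current argument. Some target agrees with all these answers, because complementing a target on B reverses this relationship and preserves all earlier ones. The next consistent argument must differ from the current one on all of A or on all of B. Each round thus forces n/2 bit changes, for a total of (n/2)(log₂ n − 1).

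## 5 Discussion and future work

Compared with Yip's proof, one update rule replaces five, and one induction replaces the three lemmas and the counting equations. The update reads only the entries of the two objects named by the oracle, so the problem of finding a merged vertex does not arise.

The spanning-tree proof shares our counting idea, that each new relationship reduces the number of pieces by one. After counting, however, that proof still has to traverse a tree of arbitrary shape. It needs adjacency lists, a stack or queue, a way to avoid revisiting vertices, and the facts that the search reaches every vertex and scans each edge a bounded number of times. In our proof, the pieces being counted are themselves orders of traversal. Once the count reaches one, the pointers already list all the objects, and a loop finishes the work.

The hypothesis that each relationship is new is essential to our update, because an exchange between distinct objects of one cycle would split that cycle. Theorem 1 assumes this hypothesis, and the strategy of Theorem 2 guarantees it. When relationships may be redundant, graph search or union–find is the appropriate tool. It would be interesting to find an equally short treatment of that setting.

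## 6 Summary and conclusion

We have proved Yip's theorem on learning from must-links and cannot-links by keeping one signed pointer per object. Each new relationship joins two cycles of pointers in constant time. After n − 1 relationships one cycle remains, and multiplying the signs along it recovers the concept up to complement. With one additional mark per object, the same structure supplies the queries of an active learner in linear total time.
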